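# Diverging Moments and Linear Filters: Wiener and Liouville Theorems for Stationary Lattice Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** The order at which the moments of a signal diverge is usually measured on the output of a filter, typically a wavelet. We ask whether the answer belongs to the signal or to the filter. We treat strictly stationary fields on $\mathbb Z^d$ and finitely supported filters, and assume no integrability. Our main result is that, if the transfer function has finitely many zeros on the torus, every stationary field annihilated by the filter is a trigonometric polynomial with these frequencies. We deduce that a filter preserves the positive critical order of all stationary fields if and only if it has no zero on the torus. For fields with stationary ergodic increments, elliptic wavelets of the same order all give the same critical order, provided one of them gives a value above 1. We also obtain that every stationary harmonic function on $\mathbb Z^d$ is constant, in every dimension. In the continuum this last statement is known to be false. The proof multiplies the field by an integer-valued polynomial that vanishes wherever the field is large.

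**Key-words:** diverging moments, stationary random fields, wavelet transform, Liouville theorem, spatial autoregression.

## 1 Introduction

Heavy tails in a signal or an image are seldom studied on the raw values. One first takes increments, residuals or wavelet coefficients. Gonçalves and Riedi [9] proposed a model-free estimator of the *critical order*

$$\lambda^+(Y)\triangleq\sup\{q>0:\mathbb E|Y|^q<\infty\},\qquad \sup\emptyset=0 .$$

In their multifractal application they run it on the coefficients of one wavelet at one scale, and use the outcome as a property of the process. For their stable and Gaussian examples this is justified by the model. Without a model it raises a question: can a filter make diverging moments disappear?

It can if it is blind to some frequency. Fourier inversion suggests that there is no other way. But inversion needs a growth bound, and the usual way to get one is to assume a moment, which is what we are trying to establish.

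The difficulty is real. In the plane there is a stationary field with no finite moment of positive order whose transform by any compactly supported radial wavelet is zero at every scale (Section 4.3). On $\mathbb Z^d$ with $d\ge2$, a typical filter annihilates an infinite-dimensional space of rapidly growing arrays. The question is whether these can be assembled into a stationary field.

We show that they cannot when the filter is finitely supported and has finitely many blind frequencies (Theorem 7). The proof rests on two facts. A small fraction of a lattice cube lies in the zero set of a polynomial whose degree is small compared with the side. And a polynomial times a solution is still annihilated by a power of the filter. The argument runs as follows:

- in a cube of side $N$, erase the large values by multiplying with an integer-valued polynomial $g$ of degree at most $\kappa N$, with $\kappa$ small;
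- apply Fourier analysis to the product, which is now controlled on the whole cube;
- divide by $g$, which has modulus at least 1 and varies slowly at most sites.

It follows that filters with no blind frequency preserve $\lambda^+$ (Theorem 8), and that no others do so for all stationary fields (Proposition 10). For wavelets that are blind only at frequency zero, and fields with stationary ergodic increments, we compare $\lambda^+$ with the critical orders of plain finite differences (Theorem 9). We then apply the results to harmonic fields, spatial autoregressions and self-similar fields.

## 2 Background

This section fixes notation, reviews earlier work, and prepares two facts on polynomials.

### 2.1 Filters and Critical Orders

Sites are $x\in\mathbb Z^d$, $|x|$ is the maximum norm, and $Q_N=\{0,\dots,N-1\}^d$. Fields are complex valued. *Stationary* means that the law is invariant under all lattice shifts. For a stationary field $Y$ we write $\lambda^+(Y)$ for $\lambda^+(|Y(0)|)$.

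A *filter* is a Laurent polynomial $P(z)=\sum p_nz^n$ in $d$ variables. It acts by

$$Pu(x)=\sum_n p_n\,u(x+n),$$

and its *range* is the largest $|n|$ with $p_n\ne0$. We also allow a bank $P=(P_1,\dots,P_J)$, whose output is a vector. Put $P_i^*(z)=\sum\bar p_{i,n}z^{-n}$ and

$$S\triangleq\sum_iP_i^*P_i,\qquad Z(P)\triangleq\{z\in\mathbb T^d:S(z)=0\}.$$

On the unit torus $\mathbb T^d$ we have $S=|P|^2$. The points of $Z(P)$ are the *blind frequencies*. Frequency zero is the point $\mathbf 1=(1,\dots,1)$. We write $\Delta_i=z_i-1$, and $\nabla^\nu$ for the bank of all $\Delta^\alpha$ with $\alpha_1+\dots+\alpha_d=\nu$.

**Definition 1** *The filter $P$ has $\nu$ vanishing moments if $|P(e^{i\xi})|\le C|\xi|^\nu$. It is elliptic of order $\nu$ if, in addition, $|P(e^{i\xi})|\ge c|\xi|^\nu$ on $[-\pi,\pi]^d$ for some $c>0$.*

By Taylor expansion at $\mathbf 1$, a filter with $\nu$ vanishing moments is a combination of shifts of the components of $\nabla^\nu$.

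A function $K$ on $\mathbb T^d$ with Fourier coefficients $k_n$ acts in the same way as a filter. If $\sum|k_n|^{\min(q,1)}<\infty$ and $Y$ is stationary with a finite $q$-th moment, then $KY$ converges absolutely almost surely, and

$$\mathbb E|KY(0)|^q\le C\,\mathbb E|Y(0)|^q .\tag{1}$$

This is Minkowski's inequality for $q\ge1$ and subadditivity for $q<1$. In particular, filtering never lowers $\lambda^+$.

### 2.2 Stationary Solutions with and without Moments

If $X$ has a finite moment of positive order, its paths grow polynomially and the equation $PX=0$ can be treated by the Fourier transform of distributions. For $d=1$ no moment is needed, because the solutions form a finite-dimensional space. Strictly stationary ARMA equations on $\mathbb Z$ were settled by Brockwell and Lindner [3]. Our contribution concerns $d\ge2$ with no moment assumption. For spatial ARMA equations, Drapatz [7] gave necessary conditions and sufficient conditions for the existence of stationary solutions.

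The closest result is due to Buhovsky, Logunov, Malinnikova and Sodin [5]: a discrete harmonic function on $\mathbb Z^2$ that is bounded on a large enough portion of the lattice is constant. By the ergodic theorem, stationary harmonic functions on $\mathbb Z^2$ are therefore constant. Their theorem was extended to periodic planar graphs in [2], and their method underlies a unique continuation principle on $\mathbb Z^3$ in [12].

As noted in [5], that theorem fails for $d\ge3$. The function

$$u(x)=(-1)^{x_1}\,a^{x_3}\,\mathbf 1\{x_1=x_2\},\qquad a+a^{-1}=6,\tag{2}$$

is harmonic on $\mathbb Z^3$ and vanishes off a plane. We know of no earlier proof that stationary harmonic functions are constant for $d\ge3$, nor of a result for general filters when $d=2$.

### 2.3 Polynomials on the Lattice

The first lemma is the pigeonhole argument of Thue and Siegel. We will use its polynomial in the way the error locator is used in Berlekamp–Welch decoding; see [11] for both ideas.

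**Lemma 2** *Let $1\le D\le N$ and let $B\subset Q_N$ have at most $D^d/2$ points. There is a nonzero polynomial $g$ of total degree less than $dD$ that is integer valued on $\mathbb Z^d$, vanishes on $B$, and satisfies*

$$|g|\le(eN/D)^{2dD}\quad\text{on }Q_N .$$

*It has at most $dDN^{d-1}$ zeros in $Q_N$.*

**Proof**

Let $R=\big(\sum_{a<D}\binom Na\big)^d\le(eN/D)^{dD}$. Consider the polynomials

$$\sum_{\alpha\in\{0,\dots,D-1\}^d}c_\alpha\prod_i\binom{x_i}{\alpha_i},\qquad c_\alpha\in\{0,\dots,R\}.$$

There are $(R+1)^{D^d}$ of them, all distinct, and on $Q_N$ they take values in $\{0,\dots,R^2\}$. Since $(R^2+1)^{|B|}<(R+1)^{D^d}$, two of them agree on $B$. Take $g$ to be their difference. The last claim is the Schwartz–Zippel bound [11]. $\diamond$

The second lemma is a discrete form of the weak type inequality of Boole and Loomis [13], proved by the classical complex method.

**Lemma 3** *Let $f$ be a nonzero complex polynomial in one variable, of degree at most $k$, where $k\ge1$. Let $0<\tau\le1$. Then all but at most $30k/\tau$ integers $t$ satisfy*

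$$f(t)\ne0,\qquad |f(t+1)/f(t)-1|\le\tau .$$

**Proof**

Suppose first that the zeros $z_1,\dots,z_l$ of $f$ satisfy $\operatorname{Im}z_j\le0$. For $\operatorname{Im}z>0$ put

$$\phi(z)=i\sum_j\int_0^1\frac{d\sigma}{z+\sigma-z_j}.$$

Then $\operatorname{Re}\phi\ge0$, $e^{-i\phi(z)}=f(z+1)/f(z)$, and $y\phi(iy)\to l$ as $y\to\infty$. The function $\phi$ extends continuously to all but finitely many real points.

For $\beta>0$, the harmonic function $h=\operatorname{Re}\,[\phi/(\phi+\beta)]$ takes values in $[0,1]$, and $h\ge1/2$ wherever $|\phi|\ge\beta$. Poisson's formula gives

$$\int_{\mathbb R}h(t)\,dt=\lim_{y\to\infty}\pi y\,h(iy)=\pi l/\beta .$$

So $|\phi|<\beta$ on $\mathbb R$ outside a set of length at most $2\pi l/\beta$.

In general, split $f$ into two factors according to the half-plane containing the zeros, and conjugate the coefficients of the second. Take $\beta=\tau/4$. Outside a set of length $8\pi k/\tau$ we get $f(t+1)/f(t)=e^w$ with $|w|\le\tau/2$, hence $|e^w-1|\le\tau$.

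The real set $\{|f(t+1)-f(t)|^2>\tau^2|f(t)|^2\}$ is a union of at most $k+1$ intervals. It therefore contains at most $8\pi k/\tau+k+1$ integers. Adding the zeros of $f$ gives the claim. $\diamond$

## 3 Recovering the Critical Order

We first prove a deterministic statement on a finite cube. Stationarity enters afterwards, through Markov's inequality.

### 3.1 Solutions that are Bounded at Most Sites

Fix $P$, normalized so that $S\le1$ on $\mathbb T^d$. Fix $m\in\mathbb Z^d\setminus\{0\}$ and a set $\Sigma$ of $s\ge0$ points of the unit circle. We assume that

$$A(z)\triangleq\prod_{\zeta\in\Sigma}(z^m-\zeta)\quad\text{vanishes on }Z(P).\tag{3}$$

For $s=0$ we have $A=1$, and (3) says that $Z(P)$ is empty.

Let $r$ be an integer at least as large as $|m|$ and the ranges of $S$, $A$ and all $P_i$. The *depth* of a site is its distance to the complement of $Q_N$. If $Pu=0$ on $Q_N$, then $Su=0$ at depth greater than $r$.

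**Lemma 4** *If $Su=0$ at depth greater than $h$, and $g$ is a polynomial of total degree less than $k$, then $S^k(gu)=0$ at depth greater than $h+r(k-1)$.*

**Proof**

The case $k=1$ is clear. Let $s_n$ be the coefficients of $S$. We have

$$S(gu)=g\,Su+\sum_ns_n\,\big(g(\cdot+n)-g\big)\,u(\cdot+n).$$

Apply $S^{k-1}$. The first term gives zero at depth greater than $h+r(k-1)$. In each other term, the polynomial has degree less than $k-1$, and $u(\cdot+n)$ is annihilated by $S$ at depth greater than $h+r$. The induction hypothesis finishes the proof. $\diamond$

The next lemma says that a controlled solution of $S^kv=0$ has its frequencies close to $Z(P)$.

**Lemma 5** *For every $\eta\in(0,1)$ there is an integer $b\ge1$, independent of $k$ and $N$, with the following property. If $S^kv=0$ at depth greater than $rk$, and $|v|\le V$ on $Q_N$, then*

$$|A^kv|\le N^{d/2}(2\eta)^kV\quad\text{at depth greater than }r(b+1)k .$$

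**Proof**

By (3), $S$ is bounded below on the compact subset of $\mathbb T^d$ where $|A|\ge\eta$. So we can choose $b$ such that $|A|(1-S/2)^b\le\eta$ on all of $\mathbb T^d$. Let

$$F(\sigma)=\sum_{j<k}\binom{bk}j\sigma^j(1-\sigma)^{bk-j}.$$

The polynomial $1-F$ has degree at most $bk$ and is divisible by $\sigma^k$. Hence $v=F(S)v$ at depth greater than $rbk$, and $A^kv=A^kF(S)v$ at depth greater than $r(b+1)k$.

For $\sigma\in[0,1]$, inserting the factor $2^{k-j}\ge1$ in each term gives $0\le F(\sigma)\le2^k(1-\sigma/2)^{bk}$. Thus $|A^kF(S)|\le(2\eta)^k$ on $\mathbb T^d$. By Parseval's identity, the coefficients of this filter have $\ell^2$ norm at most $(2\eta)^k$. At the sites considered it uses only values in $Q_N$, so the Cauchy–Schwarz inequality concludes. $\diamond$

**Theorem 6** *Assume (3). For every $\delta\in(0,1)$ there are $\varepsilon,c>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $M>0$. Let $u:\mathbb Z^d\to\mathbb C$ satisfy $Pu=0$ on $Q_N$, and $|u|\le M$ at all but at most $\varepsilon N^d$ sites of $Q_N$. Then*

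$$|Au(x)|\le\delta\max_{0\le j<s}|u(x+jm)|+Me^{-cN}\tag{4}$$

*at all but at most $\delta N^d$ sites of $Q_N$. For $s=0$ this reads $|u(x)|\le Me^{-cN}$.*

Nothing is assumed on the size of $u$ at the exceptional sites. Example (2) shows that exceptional sites must also be allowed in the conclusion.

**Proof**

We may take $M=1$. Constants $C$ depend only on $d$, $P$ and $A$. We choose parameters in this order:

- $\tau\in(0,1/2]$, small in terms of $\delta$, as required in Step 4;
- an integer $L\ge1$ with $30s(s+1)/(\tau L)\le\delta/2$;
- $\eta=2^{-L-3}$, and the corresponding $b$ of Lemma 5;
- $\kappa>0$, small in terms of $\delta$, $b$ and $L$, as required in Step 3;
- $\theta\in(0,1)$ with $d\theta<\kappa$ and $2d\theta\log(e/\theta)<\kappa\log2$.

Put $\varepsilon=\theta^d/2$, $k=\lceil\kappa N\rceil$ and $D=\lceil\theta N\rceil$. For large $N$ we have $dD\le k$ and $(eN/D)^{2dD}\le2^k$.

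*Step 1: erasing the large values.* Apply Lemma 2 to $B=\{x\in Q_N:|u(x)|>1\}$, and put $v=gu$. Then $|v|\le2^k$ on the whole of $Q_N$. By Lemma 4, $S^kv=0$ at depth greater than $rk$. Lemma 5 gives

$$|A^kv|\le N^{d/2}\,2^{-(L+1)k}\quad\text{at depth greater than }r(b+1)k .\tag{5}$$

*Step 2: approximation along segments.* Partition $\mathbb Z^d$ into segments $\{x_0+tm:0\le t<Lk\}$. Keep a segment if $x_0+tm$ has depth greater than $r(b+1)k$ for all $0\le t\le Lk+s$.

On the line of a kept segment, write $w(t)=v(x_0+tm)$ and $\tilde g(t)=g(x_0+tm)$. The filter $A^k$ acts on $w$ as a product of $sk$ factors $T-\zeta$, where $T$ is the unit shift in $t$ and $|\zeta|=1$. Let $w_0$ be the sequence that is annihilated by this product and has the same first $sk$ values as $w$. It has the form

$$w_0(t)=\sum_{\zeta\in\Sigma}f_\zeta(t)\,\zeta^t,\qquad\deg f_\zeta<k .$$

The difference $w-w_0$ is obtained from $A^kw$ by solving $sk$ first-order recurrences with zero initial value. For one such recurrence, $(T-\zeta)y=y'$ and $y(0)=0$ imply $|y(t)|\le\sum_{t'<t}|y'(t')|$. After $sk$ steps, the bound (5) has therefore been multiplied by at most $\binom t{sk}\le2^t$. Hence

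$$|w(t)-w_0(t)|\le e_N\triangleq2^sN^{d/2}2^{-k},\qquad0\le t\le Lk+s .\tag{6}$$

For $s=0$ this holds directly, with $w_0=0$.

*Step 3: discarding sites.* We discard three kinds of sites of $Q_N$.

1. Sites in no kept segment. They have depth at most $r(b+1+L)k+rs$.
2. Sites $x$ of kept segments with $g(x+jm)=0$ for some $0\le j\le s$. By Lemma 2 there are at most $(s+1)kN^{d-1}$ of them.
3. On each kept segment with $\tilde g\not\equiv0$, the sites $x_0+tm$ for which one of $t,\dots,t+s-1$ is exceptional in Lemma 3, either for $\tilde g$ or for a nonzero $f_\zeta$.

The first two kinds number at most $C(b+L)kN^{d-1}$. This is at most $\delta N^d/2$ if $\kappa$ is small and $N$ is large. The third kind accounts for at most $30s(s+1)k/\tau$ of the $Lk$ sites of a segment, hence for at most $\delta N^d/2$ sites in all.

*Step 4: dividing by $g$.* Let $x=x_0+tm$ be a remaining site. Put $u_j=u(x+jm)$ and $\rho_\zeta=f_\zeta/\tilde g$. Since $g$ is integer valued, $|\tilde g(t+j)|\ge1$ for $0\le j\le s$. So (6) gives

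$$\Big|u_j-\sum_\zeta\rho_\zeta(t+j)\,\zeta^{t+j}\Big|\le e_N .$$

If $s=0$, this says $|u(x)|\le e_N$.

If $s\ge1$, let $\gamma=\max_\zeta|\rho_\zeta(t)|$. By the third exclusion, $|\rho_\zeta(t+j)-\rho_\zeta(t)|\le C\tau\gamma$. Therefore

$$u_j=\sum_\zeta\rho_\zeta(t)\,\zeta^{t+j}+E_j,\qquad|E_j|\le C\tau\gamma+e_N,\quad0\le j\le s .\tag{7}$$

The Vandermonde matrix $(\zeta^j)_{0\le j<s,\ \zeta\in\Sigma}$ is invertible, so

$$\gamma\le C\big(\max_{j<s}|u_j|+\tau\gamma+e_N\big).$$

For small $\tau$, the term $\tau\gamma$ can be absorbed on the left. The filter $A$ annihilates the sum in (7), so

$$|Au(x)|\le C\max_j|E_j|\le C\tau\max_{j<s}|u_j|+Ce_N .$$

Choose $\tau$ with $C\tau\le\delta$. In both cases we obtain (4) for large $N$, with $c=\kappa/2$. $\diamond$

### 3.2 The Basic Form of the Result

**Theorem 7** *Let $X$ be a stationary field on $\mathbb Z^d$ with $PX=0$. No integrability or ergodicity is assumed.*

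*(a) If (3) holds, then $AX=0$ almost surely.*

*(b) If $Z(P)$ is finite, then almost surely*

$$X(x)=\sum_{\zeta\in Z(P)}c_\zeta\,\zeta^x$$

*with random coefficients $c_\zeta$. In particular, $X=0$ if $Z(P)$ is empty, and $X$ is constant in $x$ if $Z(P)=\{\mathbf 1\}$.*

**Proof**

Fix $\delta$, take $\varepsilon$ and $c$ from Theorem 6, and choose $M$ with $\mathbb P(|X(0)|>M)\le\varepsilon\delta$. By Markov's inequality, $X$ satisfies the hypothesis of Theorem 6 with probability at least $1-\delta$. The expected fraction of sites of $Q_N$ at which (4) fails is thus at most $2\delta$. By stationarity,

$$\mathbb P\Big(|AX(0)|>\delta\max_{j<s}|X(jm)|+Me^{-cN}\Big)\le2\delta .$$

Let $N\to\infty$, and then $\delta\to0$. This proves (a).

For (b), apply (a) with $m$ the $i$-th unit vector and $\Sigma=\Sigma_i$ the set of $i$-th coordinates of the points of $Z(P)$. The resulting $d$ recurrences show that $X$ is a combination of the characters $\zeta^x$ with $\zeta\in\Sigma_1\times\dots\times\Sigma_d$. These are linearly independent, so $PX=0$ forces $c_\zeta=0$ for $\zeta\notin Z(P)$. $\diamond$

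We can now invert a filter without knowing anything about the size of its input.

**Theorem 8** *Suppose that $Z(P)$ is empty, and put $K_i=\bar P_i/S$. Let $X$ be stationary and $Y=PX$. If $\mathbb E(\log_+|Y(0)|)^d<\infty$, then*

$$X=\sum_iK_iY_i\quad\text{almost surely}.$$

*Consequently, for every $q>0$ there is a constant $C=C(P,q)$ such that every stationary field satisfies*

$$\mathbb E|X(0)|^q\le C\,\mathbb E|PX(0)|^q .$$

*In particular, $\lambda^+(PX)=\lambda^+(X)$.*

**Proof**

The $K_i$ are real analytic on $\mathbb T^d$, so their coefficients decay exponentially. By the Borel–Cantelli lemma, $\log_+|Y(x)|=o(|x|)$. Hence $V=\sum K_iY_i$ converges absolutely, and $SV=\sum P_i^*Y_i=SX$. The field $X-V$ is stationary and is annihilated by $S$, so it vanishes by Theorem 7. The moment bound follows from (1). $\diamond$

### 3.3 Extending the Result to Wavelets

A wavelet is blind to frequency zero, and it is applied to fields of which only the increments are stationary. The natural reference is then the sequence

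$$\lambda_j\triangleq\lambda^+(\nabla^jX).$$

By (1) it is nondecreasing. Its limit $\lambda_\infty$ involves no choice of wavelet.

**Theorem 9** *Let $\nu\ge1$, and suppose that $\nabla^\nu X$ is stationary and ergodic. Let $P$ have $\nu$ vanishing moments and $Z(P)=\{\mathbf 1\}$.*

*(a) We have $\lambda_\nu\le\lambda^+(PX)\le\lambda_\infty$.*

*(b) Suppose that $P$ is elliptic of order $\nu$, and let $j\ge0$ be an integer. If $\lambda^+(PX)>d/(d+j)$, then $\lambda^+(PX)\le\lambda_{\nu+j}$. In particular,*

$$\lambda^+(PX)=\lambda_\nu\quad\text{as soon as either side exceeds }1 .$$

**Proof**

The lower bound in (a) holds because $Y=PX$ is a finite filter of $\nabla^\nu X$.

For the upper bounds, let $0<q<\lambda^+(Y)$, and let $\alpha$ be a multi-index of order $l\ge\nu$. Suppose that we can find a field $V$, a shift-equivariant function of $\nabla^\nu X$, such that

$$\mathbb E|V(0)|^q<\infty,\qquad SV=S\Delta^\alpha X .\tag{8}$$

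By Theorem 7, $\Delta^\alpha X-V$ is constant in $x$. By ergodicity this constant is not random. Hence $\Delta^\alpha X$ has a finite $q$-th moment.

Put $K_i=\Delta^\alpha\bar P_i/S$. By (1), the field $V=\sum K_iY_i$ satisfies (8) whenever the coefficients of the $K_i$ lie in $\ell^{\min(q,1)}$.

For (a), the Łojasiewicz inequality for the isolated zero of the analytic function $S$ gives $S(e^{i\xi})\ge c|\xi|^a$ for some $a$. A derivative of $K_i$ of order $h$ is therefore $O(|\xi|^{\,l-h-a(h+1)})$ near zero. For large $l$, the $K_i$ are as smooth as we wish and the required summability holds. Thus $q\le\lambda_\infty$.

For (b), take $l=\nu+j$ and $q>d/(d+j)$. Ellipticity gives, for every multi-index $\beta$ of order $h$,

$$|\partial_\xi^\beta K_i|\le C_\beta|\xi|^{\,j-h}.\tag{9}$$

Decompose $K_i$ smoothly over the dyadic shells $|\xi|\approx2^{-t}$. Integration by parts bounds the $n$-th coefficient of the $t$-th piece by $C_h2^{-t(d+j)}(1+2^{-t}|n|)^{-h}$, for any $h$. Summing over $t$ gives the bound $C(1+|n|)^{-d-j}$. For $j\ge1$ this sequence lies in $\ell^{\min(q,1)}$.

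There remains $j=0$, where $q>1$. For $t>0$, the smooth functions $K_{i,t}=\Delta^\alpha\bar P_i/(S+t)$ satisfy (9) uniformly in $t$. By Mikhlin's theorem, in its version for $\mathbb Z^d$, they are uniformly bounded multipliers of $\ell^q(\mathbb Z^d)$ [10]. By Calderón's transference principle [6], a summable kernel acts on stationary fields in $L^q$ with at most its norm on $\ell^q$. So the fields $V_t=\sum K_{i,t}Y_i$ are bounded in $L^q$, and they satisfy

$$(S+t)V_t=S\Delta^\alpha X .$$

Take a weak limit point of $V_t(0)$ as $t\to0$, and define $V$ by shifting it. Then (8) holds. $\diamond$

## 4 Practical considerations

We discuss which filters to use, what remains true on a finite window, and the role of the lattice.

### 4.1 Choice of the filter

Every blind frequency can carry heavy tails, even in a mixing field.

**Proposition 10** *For each $\zeta\in\mathbb T^d$ there is a stationary mixing field $X$ such that, for every filter $P$,*

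$$\lambda^+(PX)=\begin{cases}\infty&\text{if }P(\zeta)=0,\\0&\text{otherwise.}\end{cases}$$

*For filters with real coefficients, the same holds for $\operatorname{Re}X$.*

**Proof**

Let $R_y\ge0$ be independent and identically distributed, with $\mathbb P(R_y>t)=t^{-d}(\log t)^{-2}$ for large $t$. Let $\sigma_y$ be independent uniform points of the unit circle, independent of the $R_y$. Put

$$X(x)=\sum_y\sigma_y\,(R_y-|x-y|)_+\,\zeta^{x-y}.$$

Since $\mathbb ER_0^d<\infty$, the sum is almost surely finite. As a factor of an i.i.d. field, $X$ is mixing. The terms are independent and symmetric, so Lévy's inequality gives, for large $t$,

$$\mathbb P(|X(0)|>t)\ge\tfrac12\,\mathbb P\big(R_y>2t\text{ for some }|y|\le t\big)\ge c/(\log t)^2 .$$

Hence $\lambda^+(X)=0$.

Let $P$ have range at most $r$. Each cone $(R_y-|x-y|)_+$ is 1-Lipschitz in $x$, so

$$|PX(0)-P(\zeta)X(0)|\le C\,\#\{y:|y|<R_y+r\}.$$

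This count is a sum of independent indicators with finite mean, and so it has all moments. The first claim follows. The second follows because the law of $X$ is invariant under multiplication by unit complex numbers. $\diamond$

Thus the condition in Theorem 8 is necessary, and so is the absence of nonzero blind frequencies in Theorem 9.

The discrete Laplacian and its powers are elliptic. So is the bank of all $2^d-1$ detail filters at the finest scale of a separable Daubechies transform. At coarser scales these banks also vanish at $(-1,\dots,-1)$. A critical order measured at a single coarse scale can therefore be too large, and the finest scale should be included.

### 4.2 Finite samples

Theorem 6 also compares empirical moments, with no probabilistic assumption.

**Corollary 11** *Let $P$ be a single filter with $Z(P)$ empty, and let $q>0$. There is $C=C(P,q)$ such that, for every $\delta\in(0,1)$, there are $\varepsilon,c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $|u|\le M$ at all but at most $\varepsilon N^d$ sites of $Q_N$, then some set $E$ of at most $\delta N^d$ sites satisfies*

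$$\sum_{Q_N\setminus E}|u|^q\le C\sum_{Q_N}|Pu|^q+e^{-cN}M^q .$$

**Proof**

Let $U=\sum_{Q_N}|Pu|^q$, and let $V$ be the result of applying $1/P$ to $Pu$ restricted to $Q_N$. Then $\sum|V|^q\le CU$, and $P(u-V)=0$ on $Q_N$. Apply Theorem 6 to $u-V$, with $s=0$ and the bound $M+(CU)^{1/q}$. Sum the $q$-th powers over the remaining sites, and decrease $c$ to absorb the factor $N^d$. $\diamond$

### 4.3 The role of the lattice

Weiss [14] constructed a stationary random entire function $F$ that is almost surely nonconstant; see also [4]. By the mean value property, every compactly supported radial wavelet with zero integral annihilates $F$, at every scale.

Yet $\lambda^+(F)=0$. Indeed, $|F|^q$ is subharmonic, so

$$\sup_{\mathbb C}|F|^q\le\liminf_{R\to\infty}\frac1{\pi R^2}\int_{|z|<2R}|F|^q .$$

If $\mathbb E|F(0)|^q$ were finite, Fatou's lemma would make the right side finite, and $F$ would be constant.

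The step of our proof that has no continuous counterpart is Lemma 2. A nonzero polynomial can vanish on a positive fraction of a lattice cube, but not on a set of positive volume.

## 5 Applications

### 5.1 Harmonic Fields

**Corollary 12** *Let $d\ge1$, and let $\mu$ be a finitely supported probability on $\mathbb Z^d$ whose support generates the group. Suppose that*

$$X(x)=\sum_n\mu(n)X(x+n)\quad\text{for all }x .$$

*If $X$ is stationary, it is almost surely constant in $x$. If $\nabla^\nu X$ is stationary, $X$ is almost surely a polynomial of degree at most $\nu$.*

**Proof**

On $\mathbb T^d$, the filter $1-\sum\mu(n)z^n$ vanishes only if $z^n=1$ on the support of $\mu$, that is, only at $\mathbf 1$. Apply Theorem 7 to $X$, or to each component of $\nabla^\nu X$. $\diamond$

### 5.2 Spatial Autoregressions

Consider Whittle's simultaneous autoregression $PX=Y$ [15], with $P$ free of zeros on $\mathbb T^d$ and stationary noise satisfying $\mathbb E(\log_+|Y(0)|)^d<\infty$. By Theorem 8, the moving average $(1/P)Y$ is the only stationary solution, and it has the critical order of the noise.

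Besag's conditional autoregression [1] specifies only conditional laws. Uniqueness of the stationary field is classical under moment or growth conditions [8, Chapter 13]. These conditions can be removed.

**Corollary 13** *Let $a_n=a_{-n}$, for $n\ne0$, be real and finitely supported, with $P=1-\sum a_nz^n>0$ on $\mathbb T^d$. Let $X$ be a real stationary field. Suppose that, given all other values, $X(x)$ is normal with mean $\sum a_nX(x+n)$ and variance $\sigma^2>0$. Then $X$ is the centered Gaussian field with spectral density $\sigma^2/P$ with respect to normalized Haar measure.*

**Proof**

Let $Y=PX$, and let $t$ be a finitely supported real array. By symmetry, $\langle t,Y\rangle=\langle Pt,X\rangle$. Gaussian integration by parts in the variable $X(x)$ gives, for real $\beta$,

$$\mathbb E\big[Y(x)e^{i\beta\langle t,Y\rangle}\big]=i\beta\sigma^2\,(Pt)(x)\;\mathbb Ee^{i\beta\langle t,Y\rangle}.$$

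So $\varphi(\beta)=\mathbb Ee^{i\beta\langle t,Y\rangle}$ solves $\varphi'=-\beta\sigma^2\langle t,Pt\rangle\varphi$. Thus $Y$ is centered Gaussian with spectral density $\sigma^2P$. Theorem 8 gives $X=(1/P)Y$. $\diamond$

In particular, the massive Gaussian free field is the only shift-invariant Gibbs measure for its specification, in every dimension.

### 5.3 The Critical Order of Self-Similar Fields

We return to the use made of $\lambda^+$ in [9], where it marks the upper end of the range of the partition function.

**Corollary 14** *Let $X$ be a field on $\mathbb R^d$ with stationary increments, self-similar of index $0<H<1$, whose increments on $\mathbb Z^d$ are ergodic. Then every filter with $Z(P)=\{\mathbf 1\}$ gives $\lambda^+(PX)=\lambda^+(\nabla X)$.*

**Proof**

By Theorem 9(a) with $\nu=1$, it suffices to show that $\lambda_j\ge\lambda_{j+1}$ for $j\ge1$. We use Marchaud's telescoping argument. For $\alpha$ of order $j$, let $V_l$ be the difference $\Delta^\alpha X(0)$ taken with step $2^l$. Then

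$$V_0=2^{-jn}V_n-\sum_{l<n}2^{-j(l+1)}\,(V_{l+1}-2^jV_l).$$

The pair $(V_l,V_{l+1})$ has the law of $2^{lH}(V_0,V_1)$. Since $H<j$, the first term tends to zero in probability.

The variable $V_1-2^jV_0$ is the output of a filter with $j+1$ vanishing moments. It therefore lies in $L^q$ for $0<q<\lambda_{j+1}$. The terms of the series decrease geometrically in $L^q$, so $V_0\in L^q$. $\diamond$

## Discussion and Conclusions

The paper has three main conclusions.

- A stationary lattice field annihilated by a finitely supported filter with finitely many blind frequencies is a trigonometric polynomial. No moment is needed. In particular, the Liouville property holds for stationary harmonic functions on $\mathbb Z^d$ in every dimension.
- A finitely supported filter preserves the positive critical order of all stationary fields exactly when it has no blind frequency.
- For fields with stationary ergodic increments of the corresponding order, elliptic wavelets of a given order agree on the critical order once one of them reports a value above 1. No wavelet that is blind only at frequency zero reports more than $\lambda_\infty$.

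Some questions remain. We have not treated the negative critical order, and we do not claim that the thresholds in Theorem 9(b) are sharp. Theorem 7(a) also leaves out curved sets of blind frequencies, such as that of the lattice Helmholtz equation. We do not know whether, for arbitrary $P$, a stationary solution of $PX=0$ is annihilated by every filter that vanishes on $Z(P)$.
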